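\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[margin=1.3in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\tV}{\widetilde{V}_{\lambda}}
\newcommand{\tx}{\widetilde{\x}}
\newcommand{\ty}{\widetilde{\y}}
\newcommand{\tp}{\widetilde{\p}}
\DeclareMathOperator{\dist}{dist}
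\DeclareMathOperator{\Proj}{Proj}

\title{A Short Proof of the Discretization Equivalence for Bilevel Optimization with Non-Convex Lower-Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilevel optimization (BLO) problem with a non-convex lower level is hard even to test for feasibility. Jiang, Tsaknakis, Khanduri and Hong proposed to replace the lower-level variable by a probability vector on a finite sample. Their main theorem says that global solutions of the discretized problem give approximate global solutions of the relaxed bilevel problem, and conversely. We give a short, direct proof of this theorem with the same constants. Feasibility follows from one application of Jensen's inequality to a distance function. Near-optimality, in both directions, follows by comparison with the optimal value of the unrelaxed problem. The argument also covers the weaker assumption of the authors' revised version, and it improves the accuracy in one direction from $O(\epsilon^{\beta/2})$ to $O(\epsilon^{\beta})$, where $\beta$ is the error-bound exponent. Finally, we reduce the multiplier analysis behind their convergence theorem to a single inequality.
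\end{abstract}

\section{Introduction}

Bilevel optimization describes a leader whose cost depends on the optimal response of a follower. We consider the \textit{optimistic} problem
\begin{align}\label{eq:BLO}\tag{BLO}
\min_{\x\in\X,\,\y\in\Y} f(\x,\y)\qquad\text{s.t. }\ \y\in\arg\min_{\y'\in\Y}g(\x,\y'),
\end{align}
with $\X\subseteq\mathbb{R}^n$ and $\Y\subseteq\mathbb{R}^m$. Neither the upper-level objective $f$ nor the lower-level (LL) objective $g$ need be convex. In terms of the \textit{value function} and the \textit{LL gap},
\begin{align}\tag{VF}
V(\x):=\min_{\y\in\Y}g(\x,\y),\qquad h(\x,\y):=g(\x,\y)-V(\x)\geq 0,
\end{align}
the constraint reads $h(\x,\y)=0$. It is commonly relaxed to $h(\x,\y)\le\epsilon$ \cite{lin,shen}.

For small $m$, Jiang, Tsaknakis, Khanduri and Hong \cite{v1} sample $\Y$ and optimize over weights on the samples. They evaluate $f$ at the weighted mean of the samples, and they constrain the weighted mean of the values of $g$. Their main theorem \cite[Theorem 3.1]{v1} shows that this problem and the relaxed problem are equivalent at the level of approximate global solutions. The purpose of this work is to prove that theorem more simply.

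\subsection{Motivating Example}

Take $\Y=[-1,1]$ and $g(x,y)=(y^2-1)^2$, and put weight $1/2$ on each of $\pm1$. The mean gap is $0$, but the gap at the mean is $1$; a similar example appears in \cite{v2}. The obstacle is thus the failure of Jensen's inequality for $h$. Our observation is that, under the hypotheses of the theorem, a \textit{convex} function lies between two affine functions of $h$. Jensen's inequality can be applied to that function instead.

\subsection{Related Work}

The proof in \cite{v1} has two stages. The first bounds the gap at the mean. It partitions the samples into good and bad ones, finds a good anchor sample, moves the bad weight to the anchor, and estimates both that weight and the effect of moving it. The second stage consists of two arguments by contradiction, each of which converts a hypothetical better point of one problem into a feasible point of the other. The revised version \cite{v2} requires convexity only of the LL solution set and has different constants. As outlined there, its proof keeps the partition and uses convexity of the distance on the good samples. We know of no other proof.

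We keep two ingredients from \cite{v1}: rounding to the nearest sample, and the level $\sqrt{\epsilon}$. Controlling a Lipschitz function by the distance to a set is the idea of Clarke's exact penalization \cite[Proposition 2.4.3]{clarke}, which Ye, Zhu and Zhu \cite{ye} combined with error bounds for bilevel programs. Closest to our second step is the work of Shen, Xiao and Chen \cite[Section 2]{shen}, who compare the relaxed and unrelaxed optimal values under a quadratic error bound. Our inequality \eqref{eq:lower} is the H\"older form of their estimate.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*]
\item We prove \cite[Theorem 3.1]{v1} with its original constants (Theorem \ref{thm:global}). One chain of inequalities replaces the partition, the anchor and the transfer of weight. A comparison with the optimal value of \eqref{eq:BLO}, a problem that \cite{v1} leaves out of its analysis, replaces both arguments by contradiction.
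\item We show that the same proof works under the assumption of \cite{v2}, where it also gives better rates (Proposition \ref{pro:weak}).
\item We give a proof without multipliers of the link to the penalized problem (Proposition \ref{pro:pen}). The convergence theorem of \cite{v1} then follows by a standard argument, with two constants corrected (Theorem \ref{thm:conv}).
\end{enumerate}
The main theorem relies only on Proposition \ref{pro:value}(a) and Lemma \ref{lem:mean}.

\section{Bilevel Discretization Setting}\label{sec:reform}

We first fix the standing assumptions.

\begin{assumption}\label{ass:basics}
The data of \eqref{eq:BLO} satisfy the following:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\X$ and $\Y$ are nonempty, convex and compact, and $\|\y\|\le D$ on $\Y$, where $D>0$.
\item $f$ and $g$ are continuously differentiable, with $\|\nabla f\|\le L_f$ and $\|\nabla g\|\le L_g$ on $\X\times\Y$, where $L_g>0$.
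\item $\nabla f$ and $\nabla g$ are Lipschitz on $\X\times\Y$, with constants $\overline{L}_f$ and $\overline{L}_g$.
\end{enumerate}
\end{assumption}

In particular, $f(\x,\cdot)$ is $L_f$-Lipschitz and $g(\x,\cdot)$ is $L_g$-Lipschitz. Part (c) is used only in Section \ref{sec:alg}. For $\tau\ge0$ we write
\[
\Y_\tau(\x):=\{\y\in\Y: h(\x,\y)\le\tau\}.
\]
These sets are nonempty and compact, and $\Y_0(\x)$ is the LL solution set.

\subsection{Approximate Value Function}

Fix samples $\y^{(1)},\dots,\y^{(k)}\in\Y$ and a parameter $\lambda>0$. Let $\Delta\subseteq\mathbb{R}^k$ be the unit simplex, and let $\bu(\x):=(g(\x,\y^{(i)}))_{i=1}^k$. The approximate value function of \cite{v1} is
\begin{align}\label{eq:DVF}\tag{DISC-VF}
\tV(\x):=\min_{\p\in\Delta}\Big\{\langle\p,\bu(\x)\rangle+\frac{\lambda}{2}\|\p\|^2\Big\}.
\end{align}
We pass between $\Delta$ and $\Y$ by two maps. The \textit{mean} of $\p\in\Delta$ is $\y_\p:=\sum_ip_i\y^{(i)}\in\Y$. The \textit{rounding} $\e(\y)$ of $\y\in\Y$ is the vertex of $\Delta$ that corresponds to a sample nearest to $\y$.

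\begin{assumption}\label{ass:cover}
For a given $\epsilon>0$, we have $\lambda\le\epsilon$, and every point of $\Y$ is within distance $r:=\epsilon/(2L_g)$ of a sample.
\end{assumption}

Our $\epsilon$ is the $\epsilon_1$ of \cite{v1}. There the samples are taken to cover $\Y$ with radius at most $2D\sqrt m/k^{1/m}$, and the main theorem requires $\lambda\le\epsilon$ and $k\ge(4L_gD\sqrt m/\epsilon)^m$. These hypotheses imply Assumption \ref{ass:cover}.

\begin{proposition}\label{pro:value}
Suppose Assumption \ref{ass:basics} holds, and let $\x\in\X$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under Assumption \ref{ass:cover}, $V(\x)\le\tV(\x)\le V(\x)+\epsilon$.
\item The minimizer in \eqref{eq:DVF} is $\q(\x):=\Proj_\Delta(-\bu(\x)/\lambda)$, and $\tV$ is differentiable with $\nabla\tV(\x)=\sum_iq_i(\x)\nabla_\x g(\x,\y^{(i)})$.
\end{enumerate}
\end{proposition}
\begin{proof}
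Both facts are from \cite{v1}; we prove them in Appendix \ref{app:reform}.
\end{proof}

\subsection{Reformulations of the Bilevel Problem}

On $\Z:=\X\times\Delta$ define
\[
\tf(\x,\p):=f(\x,\y_\p),\qquad G(\x,\p):=\langle\p,\bu(\x)\rangle-\tV(\x).
\]
Given a \textit{relaxation coefficient} $\eta$ and a penalty parameter $\gamma>0$, the relaxed, discretized and penalized problems are
\begin{align}
&\min_{(\x,\y)\in\X\times\Y} f(\x,\y)\quad\text{s.t. } h(\x,\y)\le\eta,\label{eq:vf}\tag{BLO-VF}\\
&\min_{(\x,\p)\in\Z} \tf(\x,\p)\quad\text{s.t. } G(\x,\p)\le\eta,\label{eq:disc}\tag{BLO-DISC}\\
&\min_{(\x,\p)\in\Z} F_\gamma(\x,\p):=\tf(\x,\p)+\gamma G(\x,\p).\label{eq:pen}\tag{BLO-PEN}
\end{align}

\section{Equivalence Between the Problems}\label{sec:equiv}

Section \ref{sec:main} contains the main theorem and its extension. Section \ref{sec:pen}, which is independent of it, treats the penalized problem.

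\subsection{Equivalence Between (BLO-VF) and (BLO-DISC)}\label{sec:main}

The structural hypothesis is that of \cite[Assumption 3.1]{v1}.

\begin{assumption}\label{ass:reform}
There are $\epsilon_0,C,\beta>0$ such that, for every $\x\in\X$:
\begin{enumerate}[leftmargin=*]
\item $\Y_\tau(\x)$ is convex for $0\le\tau\le\epsilon_0$;
\item $\dist(\y,\Y_0(\x))\le C\,h(\x,\y)^\beta$ for all $\y\in\Y_{\epsilon_0}(\x)$.
\end{enumerate}
\end{assumption}

All constants in the main theorem come from the cases $c=1$ and $c=5/2$ of
\begin{equation}\label{eq:constants}
\eta_c:=c\,(1+4DL_g)\sqrt{\epsilon},\qquad
\delta_c:=L_f\Big(C\eta_c^{\beta}+\frac{\epsilon}{2L_g}\Big)=L_fC\eta_c^\beta+L_fr.
\end{equation}

\begin{lemma}\label{lem:mean}
Suppose Assumptions \ref{ass:basics}, \ref{ass:cover}, \ref{ass:reform} hold, $c\ge1$ and $\eta_c\le\epsilon_0$. If $(\x,\p)\in\Z$ and $G(\x,\p)\le c\epsilon$, then $h(\x,\y_\p)\le\eta_c$.
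\end{lemma}
\begin{proof}
See Appendix \ref{app:equiv}.
\end{proof}

The reason is that the distance to $\Y_\tau(\x)$ is convex and lies between $(h-\tau)/L_g$ and $2Dh/\tau$. The upper bound is a pointwise form of Markov's inequality. It holds at every sample, so the samples need not be sorted or moved.

\begin{definition}[Approximate global solution]
A point is a $\delta$-global solution of a minimization problem if it is feasible and its objective value exceeds that of any feasible point by at most $\delta$.
\end{definition}

We can now state the main theorem.

\begin{theorem}\label{thm:global}
Suppose Assumptions \ref{ass:basics}, \ref{ass:cover}, \ref{ass:reform} hold.
\begin{enumerate}[leftmargin=*]
\item Let $\eta_1\le\epsilon_0$, and let $(\tx,\tp)$ solve \eqref{eq:disc} globally with coefficient $\epsilon$. Then $(\tx,\y_{\tp})$ is a $\delta_1$-global solution of \eqref{eq:vf} with coefficient $\eta_1$.
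\item Let $\eta_{5/2}\le\epsilon_0$, and let $(\tx,\ty)$ solve \eqref{eq:vf} globally with coefficient $\epsilon$. Then $\tp:=\e(\ty)$ satisfies $\|\ty-\y_{\tp}\|\le\epsilon/(2L_g)$, and $(\tx,\tp)$ is a $\delta_{5/2}$-global solution of \eqref{eq:disc} with coefficient $5\epsilon/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:equiv}.
\end{proof}

The two smallness conditions read $\epsilon\le[\epsilon_0/(1+4DL_g)]^2$ and $\epsilon\le[2\epsilon_0/(5+20DL_g)]^2$. These conditions and the conclusions are exactly those of \cite[Theorem 3.1]{v1}. The further restrictions imposed there, such as $\epsilon\le1$, are not needed.

Both parts are proved in the same way. Let $f^\ast$ be the optimal value of \eqref{eq:BLO}. The proposed point has value at most $f^\ast+L_fr$, every feasible point has value at least $f^\ast-L_fC\eta_c^\beta$, and the difference is $\delta_c$. Competing points therefore never have to be made feasible for the problem we started from.

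Using the distance to $\Y_0(\x)$ in the same argument gives the following extension.

\begin{proposition}\label{pro:weak}
Suppose Assumptions \ref{ass:basics}, \ref{ass:cover}, \ref{ass:reform}(2) hold, and $\Y_0(\x)$ is convex for every $\x\in\X$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Lemma \ref{lem:mean} and Theorem \ref{thm:global} hold without Assumption \ref{ass:reform}(1) if $\eta_c$ is replaced everywhere, including in $\delta_c$, by
\[
\eta_c':=L_gC(c\epsilon)^{\beta/2}+4DL_g\sqrt{c\epsilon}.
\]
\item Let $\beta\le1$ and $\omega(s):=Cs^\beta+2Ds/\epsilon_0$. With no smallness condition on $\epsilon$, part 1 of Theorem \ref{thm:global} holds with $\eta:=L_g\omega(2\epsilon)$ in place of $\eta_1$ and $L_f(\omega(\eta)+r)$ in place of $\delta_1$. Likewise, part 2 holds with $L_f(\omega(7\epsilon/2)+r)$ in place of $\delta_{5/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
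See Appendix \ref{app:equiv}.
\end{proof}

The assumption and the coefficients in (a) are those of \cite{v2}. Part (b) lowers the coefficient $\eta_1'=O(\epsilon^{\beta/2})$ to $O(\epsilon^\beta)$. It also lowers the accuracy $\delta_{5/2}=O(\epsilon^{\beta/2})$ of Theorem \ref{thm:global} to $O(\epsilon^\beta)$.

\subsection{Equivalence Between (BLO-DISC) and (BLO-PEN)}\label{sec:pen}

We write the KKT conditions in variational form, keeping $\Z$ as a convex constraint set. A point $\z^\ast\in\Z$ is a KKT point of \eqref{eq:pen} if
\begin{equation}\label{eq:kkt}
\langle\nabla\tf(\z^\ast)+\gamma\nabla G(\z^\ast),\,\z-\z^\ast\rangle\ge0\qquad\text{for all }\z\in\Z.
\end{equation}
It is a KKT point of \eqref{eq:disc} if it is feasible and \eqref{eq:kkt} holds with $\gamma$ replaced by some $\mu\ge0$ such that $\mu(G(\z^\ast)-\eta)=0$.

\begin{proposition}\label{pro:pen}
Suppose Assumption \ref{ass:basics} holds. Let $\z^\ast$ be a KKT point, a local minimum or a global minimum of \eqref{eq:pen}. Then $\eta:=G(\z^\ast)\le2DL_f/\gamma$, and $\z^\ast$ is a point of the same kind for \eqref{eq:disc} with coefficient $\eta$.
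\end{proposition}
\begin{proof}
See Appendix \ref{app:equiv}.
\end{proof}

In \cite[Lemma 3.2]{v1}, a case analysis of the simplex multipliers gives the bound $5DL_f/(2\gamma)$ when $\lambda\le DL_f/\gamma$. We only test \eqref{eq:kkt} at the minimizer of \eqref{eq:DVF}, and this needs no condition on $\lambda$. The choice $\eta=G(\z^\ast)$, which may be negative, is the one made in \cite{v1}.

\section{Algorithm and Convergence}\label{sec:alg}

The algorithm DIVIDE-BLO of \cite{v1} is the projected gradient iteration
\begin{equation}\label{eq:pgd}
\z_{t+1}=\Proj_{\Z}\big(\z_t-\alpha\nabla F_\gamma(\z_t)\big),\qquad \z_1\in\Z.
\end{equation}
We include its analysis for completeness. Apart from Proposition \ref{pro:pen}, it is the textbook argument \cite[Chapter 10]{beck} that is also used in \cite{v1}.

\begin{lemma}\label{lem:smooth}
Under Assumption \ref{ass:basics}, $\nabla F_\gamma$ is Lipschitz on $\Z$ with constant
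\[
\overline{L}_f\max\{1,kD^2\}+\gamma\big(2\overline{L}_g+\sqrt{k}L_g+kL_g^2/\lambda\big).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

\begin{theorem}\label{thm:conv}
Suppose Assumption \ref{ass:basics} holds. Let $L>0$ be any Lipschitz constant of $\nabla F_\gamma$ on $\Z$, let $0<\alpha\le1/L$, and put $C_f:=\min_\Z\tf$. The iterates \eqref{eq:pgd} satisfy the following:
\begin{enumerate}[leftmargin=*]
\item For every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\frac{\|\z_{t+1}-\z_t\|^2}{\alpha^2}\le\frac{2\,(F_\gamma(\z_1)-C_f+\gamma\lambda/2)}{\alpha T}.
\]
\item If $\z_t\to\z^\ast$, then $\z^\ast$ is a KKT point of \eqref{eq:pen}, and of \eqref{eq:disc} with some coefficient $\eta\le2DL_f/\gamma$. If it is a local or global minimum of the former, it is also one of the latter.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

Two constants differ from those printed in \cite[Section 4]{v1}. First, the term $\lambda/2$ there should be $\gamma\lambda/2$: for $f=0$, $k=1$ and $\gamma>1$, the printed upper bound is negative. Second, we have recomputed the smoothness constant. The printed one contains $\sqrt kD^2$, whereas for $m=1$ and $f=y^2/2$ the Hessian of $\tf$ has norm $\sum_i|y^{(i)}|^2$, which can be of order $kD^2$.

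\section{Conclusion}

The equivalence between the relaxed and the discretized problem rests on two facts: the distance to a convex set is convex, and both problems have optimal values close to that of \eqref{eq:BLO}. Neither fact uses the Lipschitz continuity of the gradients. It would be interesting to know how much the relaxation coefficient $\eta_1$ can be reduced by using it.

\appendix
\section{Proofs}

\subsection{Proofs of Section \ref{sec:reform}}\label{app:reform}

\begin{proof}[\textbf{Proof of Proposition \ref{pro:value}}]
\textbf{(a)} Every entry of $\bu(\x)$ is at least $V(\x)$, so $\tV(\x)\ge V(\x)$. Taking $\p=\e(\y)$ with $\y\in\Y_0(\x)$ in \eqref{eq:DVF} gives $\tV(\x)\le V(\x)+L_gr+\lambda/2\le V(\x)+\epsilon$.

\textbf{(b)} Completing the square identifies the minimizer and gives
\[
\tV(\x)=\frac\lambda2\dist^2\big(-\bu(\x)/\lambda,\Delta\big)-\frac{1}{2\lambda}\|\bu(\x)\|^2.
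\]
The gradient of $\frac12\dist^2(\cdot,\Delta)$ is $\mathrm{Id}-\Proj_\Delta$. Hence the right side has gradient $\q(\x)$ with respect to $\bu$, and the chain rule gives the formula.
\end{proof}

\subsection{Proofs of Section \ref{sec:equiv}}\label{app:equiv}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mean}}]
Put $\tau:=\sqrt\epsilon\le\eta_c\le\epsilon_0$. The set $\Y_\tau(\x)$ is convex, so $d:=\dist(\cdot,\Y_\tau(\x))$ is a convex function. For all $\y\in\Y$,
\[
\frac{h(\x,\y)-\tau}{L_g}\le d(\y)\le\frac{2D}{\tau}\,h(\x,\y).
\]
The left inequality holds because $h(\x,\cdot)$ is $L_g$-Lipschitz. The right one holds because $d=0$ where $h\le\tau$, and $d\le2D$ on all of $\Y$. By Jensen's inequality,
\[
h(\x,\y_\p)\le\tau+L_gd(\y_\p)\le\tau+L_g\sum_ip_id(\y^{(i)})\le\tau+\frac{2DL_g}{\tau}\sum_ip_ih(\x,\y^{(i)}).
\]
By Proposition \ref{pro:value}(a),
\begin{equation}\label{eq:meangap}
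\sum_ip_ih(\x,\y^{(i)})=G(\x,\p)+\tV(\x)-V(\x)\le G(\x,\p)+\epsilon.
\end{equation}
This is at most $2c\epsilon$, so $h(\x,\y_\p)\le(1+4cDL_g)\sqrt\epsilon\le\eta_c$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:global}}]
Let $f^\ast:=\inf\{f(\x,\y):h(\x,\y)=0\}$, which is finite. Comparing $\y$ with a nearest point of $\Y_0(\x)$ gives
\begin{equation}\label{eq:lower}
f(\x,\y)\ge f^\ast-L_f\dist(\y,\Y_0(\x))\ge f^\ast-L_fC\eta^\beta,
\end{equation}
where the second inequality holds whenever $h(\x,\y)\le\eta\le\epsilon_0$, by Assumption \ref{ass:reform}(2). Since $\|\y-\y_{\e(\y)}\|\le r$ and $\tV\ge V$, we also have
\begin{equation}\label{eq:round}
G(\x,\e(\y))\le h(\x,\y)+\epsilon/2,\qquad \tf(\x,\e(\y))\le f(\x,\y)+L_fr.
\end{equation}

\noindent\textbf{Part 1:} The point $(\tx,\y_{\tp})$ is feasible by Lemma \ref{lem:mean}. By \eqref{eq:round}, every pair with $h(\x,\y)=0$ rounds to a pair with $G\le\epsilon$ and value at most $f(\x,\y)+L_fr$. Optimality of $(\tx,\tp)$ thus gives $f(\tx,\y_{\tp})\le f^\ast+L_fr$. By \eqref{eq:lower}, every pair with $h\le\eta_1$ has value at least $f^\ast-L_fC\eta_1^\beta$. The two bounds differ by $\delta_1$.

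\medskip
\noindent\textbf{Part 2:} We have $\|\ty-\y_{\tp}\|\le r$, and $f(\tx,\ty)\le f^\ast$ because \eqref{eq:vf} relaxes \eqref{eq:BLO}. So \eqref{eq:round} gives $G(\tx,\tp)\le3\epsilon/2\le5\epsilon/2$ and $\tf(\tx,\tp)\le f^\ast+L_fr$. By Lemma \ref{lem:mean} and \eqref{eq:lower}, every pair with $G\le5\epsilon/2$ has value at least $f^\ast-L_fC\eta_{5/2}^\beta$. The two bounds differ by $\delta_{5/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pro:weak}}]
For each $\x$, the function $d:=\dist(\cdot,\Y_0(\x))$ is convex and satisfies $h(\x,\cdot)\le L_gd$. Neither \eqref{eq:meangap} nor the proof of Theorem \ref{thm:global} uses Assumption \ref{ass:reform}(1), except through Lemma \ref{lem:mean}.

\textbf{(a)} It suffices to prove the lemma with $\eta'_c$. Let $\eta_c'\le\epsilon_0$ and $\tau:=\sqrt{c\epsilon}$. We have $\Y_\tau(\x)\subseteq\Y_{\epsilon_0}(\x)$. Otherwise, as $\Y$ is connected, some $\y$ would have $h(\x,\y)=\epsilon_0<\tau$, and then $\epsilon_0\le L_gd(\y)\le L_gC\epsilon_0^\beta<\eta_c'$. The error bound therefore applies on $\Y_\tau(\x)$, and $d\le C\tau^\beta+2Dh(\x,\cdot)/\tau$ on $\Y$. If $G(\x,\p)\le c\epsilon$, then Jensen's inequality and \eqref{eq:meangap} give
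\[
h(\x,\y_\p)\le L_gd(\y_\p)\le L_gC\tau^\beta+4DL_gc\epsilon/\tau=\eta_c'.
\]

\textbf{(b)} The error bound and $d\le2D$ give $d\le\omega(h(\x,\cdot))$ on $\Y$. As $\omega$ is concave and increasing, Jensen's inequality and \eqref{eq:meangap} yield
\[
d(\y_\p)\le\sum_ip_i\,\omega\big(h(\x,\y^{(i)})\big)\le\omega\big(G(\x,\p)+\epsilon\big).
\]
In part 1 this gives the feasibility bound $h(\tx,\y_{\tp})\le L_g\omega(2\epsilon)=\eta$. In part 2 feasibility follows from \eqref{eq:round}. As before, the proposed point has value at most $f^\ast+L_fr$ in both parts. By the first inequality of \eqref{eq:lower}, every feasible point has value at least $f^\ast-L_f\omega(\eta)$ in part 1, and at least $f^\ast-L_f\omega(7\epsilon/2)$ in part 2.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pro:pen}}]
Since $\Z$ is convex, $\z^\ast=(\x^\ast,\p^\ast)$ satisfies \eqref{eq:kkt} in all three cases. Let $\q:=\q(\x^\ast)$, so that $\tV(\x^\ast)\ge\langle\q,\bu(\x^\ast)\rangle$. Testing \eqref{eq:kkt} at $\z=(\x^\ast,\q)$ gives
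\[
\gamma G(\z^\ast)\le\gamma\langle\p^\ast-\q,\bu(\x^\ast)\rangle\le\langle\nabla_\y f(\x^\ast,\y_{\p^\ast}),\,\y_\q-\y_{\p^\ast}\rangle\le2DL_f.
\]
With $\eta=G(\z^\ast)$, the KKT conditions of \eqref{eq:disc} hold for $\mu=\gamma$. Finally, if $G(\z)\le\eta$, then $\tf(\z)-\tf(\z^\ast)\ge F_\gamma(\z)-F_\gamma(\z^\ast)$. This transfers local and global minimality.
\end{proof}

\subsection{Proofs of Section \ref{sec:alg}}\label{app:alg}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:smooth}}]
The linear map $(\x,\p)\mapsto(\x,\y_\p)$ has squared norm at most $\max\{1,kD^2\}$, so $\nabla\tf$ is Lipschitz with constant $\overline{L}_f\max\{1,kD^2\}$. The Jacobian $J$ of $\bu$ satisfies
\[
\|J(\x)\|\le\sqrt kL_g,\qquad\|(J(\x)-J(\x'))^\top\p\|\le\overline{L}_g\|\x-\x'\|\quad\text{for }\p\in\Delta.
\]
Hence $\bu$ is $\sqrt kL_g$-Lipschitz. As projections are non-expansive, $\q$ is $(\sqrt kL_g/\lambda)$-Lipschitz. By Proposition \ref{pro:value}(b),
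\[
\nabla G(\x,\p)=\big(J(\x)^\top\p,\ \bu(\x)\big)-\big(J(\x)^\top\q(\x),\ \mathbf{0}\big).
\]
The first term is Lipschitz with constant $\overline{L}_g+\sqrt kL_g$, and the second with constant $\overline{L}_g+kL_g^2/\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:conv}}]
The projection in \eqref{eq:pgd} satisfies
\begin{equation}\label{eq:proj}
\langle\alpha\nabla F_\gamma(\z_t)+\z_{t+1}-\z_t,\ \z-\z_{t+1}\rangle\ge0\qquad\text{for all }\z\in\Z.
\end{equation}
By $L$-smoothness and \eqref{eq:proj} with $\z=\z_t$,
\[
F_\gamma(\z_{t+1})-F_\gamma(\z_t)\le\langle\nabla F_\gamma(\z_t),\z_{t+1}-\z_t\rangle+\frac L2\|\z_{t+1}-\z_t\|^2\le-\frac{\|\z_{t+1}-\z_t\|^2}{2\alpha}.
\]
From \eqref{eq:DVF} we have $G\ge-\lambda/2$, so $F_\gamma\ge C_f-\gamma\lambda/2$. Summing over $t$ proves part 1. If $\z_t\to\z^\ast$, then \eqref{eq:proj} gives \eqref{eq:kkt} in the limit, and Proposition \ref{pro:pen} proves part 2.
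\end{proof}

\end{document}
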